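\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Not}{\mathit{not}\,}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\At}{\mathit{At}}
\newcommand{\LN}{\mathcal{L}_{\mathit{not}}}
\newcommand{\LS}{\mathcal{L}^{*}_{\mathit{not}}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\CnNot}{\mathit{Cn}_{\mathit{not}}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Obj}{\mathcal{OBJ}}
\newcommand{\Def}{\mathcal{NOT}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\objI}{I_{\mathit{obj}}}
\newcommand{\defI}{I_{\mathit{not}}}
\newcommand{\fullI}{\mathcal{I}}

\title{A Short Proof of the Two Characterizations\\
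of the Static Semantics of Finite Super Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super logic programs extend disjunctive logic programs by constraints and by
default negation of conjunctions. Their static semantics is defined in a modal
language with unbounded nesting. For finite propositional programs, Brass, Dix
and Przymusinski characterized an unnested fragment of this semantics in two
ways: by a syntactic fixed point and by an operator on sets of interpretations.

We give a short, self-contained proof of both characterizations. It replaces the
modal axioms by one scheme of Horn clauses and shows that this scheme commutes
with restriction to the fragment. No Kripke structures are used, and the only
theorem quoted is propositional compactness. The same argument proves the
syntactic characterization for infinite programs, provided that the iteration is
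continued transfinitely. The model-theoretic characterization can fail for
infinite programs, as its authors conjectured.
\end{abstract}

\section{Introduction}

A semantics for disjunctive logic programs has to say when a formula may be
assumed false by default. Przymusinski's \emph{static semantics}
\cite{Prz95,Prz97} assumes $\Not F$ when $F$ is false in all minimal models. Here
$F$ may itself contain default negation. The resulting theory, the \emph{static
completion} $\overline P$ of the program~$P$, therefore contains formulae of every
nesting depth, even if $P$ consists of a single rule.

The main results of Brass, Dix and Przymusinski \cite[Theorems 3.1 and~4.3]{BDP}
show that the nesting can be avoided.\footnote{All references to numbered
statements and proofs in \cite{BDP} are to the arXiv version.} For a finite
\emph{super logic program}, they describe the part of $\overline P$ in which
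default negation is applied only to conjunctions of atoms. One description is
syntactic and the other is model-theoretic. Their proof builds a Kripke structure
from the model-theoretic fixed point, proves a truth lemma for it, and shows that
its worlds give models of~$\overline P$. The converse inclusion needs a separate
induction, and the syntactic characterization is then derived from the
model-theoretic one.

We prove both results by a shorter route, in three steps:
\begin{enumerate}
\item The syntactic iteration, run with arbitrary formulae in place of
  conjunctions, produces exactly~$\overline P$.
\item The unrestricted and the restricted iteration agree on the smaller language
  \emph{at every stage}. The reason is that the clauses they add are Horn clauses,
  and a model of the restricted clauses extends to a model of all of them by one
  round of forward chaining.
\item For a finite program, the model-theoretic operator lists the models of these
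  Horn clauses.
\end{enumerate}
Since the stages agree exactly, no model has to be constructed from the fixed
point, and one induction gives both inclusions. The first step also proves that
$\overline P$ exists, so nothing is taken from the theory of static expansions.

Finiteness is used only in the third step. The first two thus answer the question
of \cite[Remark~C.7]{BDP}, whether the syntactic characterization holds for
infinite programs: it does if transfinite iteration is allowed, and finitely many
steps need not suffice.

Section~\ref{sec:slp} fixes the definitions, and Sections~\ref{sec:fix}
and~\ref{sec:model} state the two theorems. Section~\ref{sec:related} compares the
proof with earlier work and says which ingredients are borrowed.
Section~\ref{sec:concl} concludes. The three steps are carried out in
Appendices~\ref{app:horn}, \ref{app:fix} and~\ref{app:model}, and
Appendix~\ref{app:inf} contains two examples of infinite programs. All programs
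are propositional.

\section{Super Logic Programs}
\label{sec:slp}

The definitions in this section are those of \cite{BDP}.

\subsection{Syntax}

Let $\At$ be a finite or infinite set of \emph{objective atoms}. The language
$\LN$ is built from $\At$, $\true$ and $\false$ with the propositional connectives
and a unary operator $\mathit{not}$. The formulae $\Not F$ with $F\in\LN$ are
called \emph{default atoms}.

By a \emph{conjunction} we mean a formula $p_1\land\dots\land p_n$ with
$p_i\in\At$ and $n\ge0$; for $n=0$ this is $\true$. The letter $E$ always denotes
a conjunction in this sense. The sublanguage $\LS$ consists of the propositional
combinations of objective atoms and default atoms $\Not E$. We write $S|\LS$ for
$S\cap\LS$.

\begin{definition}[Super Logic Programs]
A \emph{super logic program}, or \emph{super program}, is a set of clauses
\[
a_1\lor\dots\lor a_l\ \gets\ b_1\land\dots\land b_m\land
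\Not E_1\land\dots\land\Not E_n ,
\]
where $l,m,n\ge0$ and $a_i,b_j\in\At$.
\end{definition}

In \cite{BDP}, rules may also be written with arbitrary positive formulae; they
are put into the above form before the characterizations are stated. The only
property of a super program $P$ that we use is $P\subseteq\LS$.

\subsection{Interpretations and Derivability}

A \emph{full interpretation} assigns truth values to all objective and default
atoms, regarded as independent propositional variables. A \emph{reduced
interpretation} does the same for the atoms of~$\LS$. The restriction of a full
interpretation to these atoms is its \emph{reduct}. We write $\Cn$ and $\Cn^*$ for
closure under propositional consequence in $\LN$ and in $\LS$, respectively.

\begin{definition}[Modal Closure]
For $T\subseteq\LN$, let $\CnNot(T)$ be the least superset of $T$ that is closed
under $\Cn$, contains the axioms
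\[
\text{(CA)}\quad \Not\false,\quad\lnot\Not\true,
\qquad\qquad
\text{(DA)}\quad \Not(F\lor G)\leftrightarrow\Not F\land\Not G,
\]
and is closed under the rule
\[
\text{(IR)}\quad\text{from } F\leftrightarrow G \text{ infer }
\Not F\leftrightarrow\Not G .
\]
\end{definition}

Both characterizations in \cite{BDP} identify $\Not\true$ with $\false$. We adopt
this once and for all: \emph{every interpretation makes $\Not\true$ false.}
Because of (CA), this changes neither the theories $\CnNot(T)$ nor their models.

Let $\Obj$ be the set of valuations of $\At$, and let $\Def$ be the set of
valuations of the atoms $\Not E$ that make $\Not\true$ false. A reduced
interpretation $I=\objI\cup\defI$ has an \emph{objective part} $\objI\in\Obj$ and
a \emph{default part} $\defI\in\Def$. The two parts of a full interpretation are
those of its reduct.

\subsection{Minimal Models and Static Expansions}

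\begin{definition}[Minimal Models]
An interpretation $J$ is \emph{smaller} than $I$ if they agree on all default
atoms and the objective atoms true in $J$ form a proper subset of those true
in~$I$. A model of $S$ is \emph{minimal} if no smaller interpretation is a model
of~$S$. We write $S\models_{\min}F$ if all minimal models of $S$ satisfy~$F$.
These notions apply both to full and to reduced interpretations.
\end{definition}

\begin{definition}[Static Expansions and Static Completion]
For a super program $P$ and $S\subseteq\LN$, let
\[
\Psi_P(S)=\CnNot\bigl(P\cup\{\Not F: F\in\LN,\ S\models_{\min}\lnot F\}\bigr).
\]
A \emph{static expansion} of $P$ is a theory $S$ with $S=\Psi_P(S)$. The least
static expansion with respect to inclusion is the \emph{static
completion}~$\overline P$.
\end{definition}

The existence of $\overline P$ is due to Przymusinski \cite{Prz95,Prz97}. We
obtain it again in Lemma~\ref{lem:completion}.

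\section{Fixed Point Characterization}
\label{sec:fix}

The first theorem describes $\overline P|\LS$ using only propositional and minimal
entailment in~$\LS$. For finite $P$ it gives \cite[Theorem~3.1]{BDP}.

\begin{theorem}[Fixed Point Characterization]
\label{th:fix}
Let $P$ be a finite or infinite super program. Put $P^0=P$,
\begin{align*}
P^{\alpha+1}=\Cn^*\bigl(P\cup\{&\Not E_1\land\dots\land\Not E_m\to\Not E_0:\\
&m\ge0,\ P^\alpha\models_{\min}\lnot E_1\land\dots\land\lnot E_m\to\lnot E_0\}\bigr),
\end{align*}
and $P^\lambda=\bigcup_{\alpha<\lambda}P^\alpha$ for limit ordinals~$\lambda$.
\begin{enumerate}
\item The transfinite sequence $(P^\alpha)$ is increasing and eventually constant,
  with final value $\overline P|\LS$.
\item If $P$ is finite, then $P^{n_0}=P^{n_0+1}=\overline P|\LS$ for some natural
  number~$n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fix} for part~1 and Appendix~\ref{app:model} for part~2.
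\end{proof}

Example~\ref{ex:long} shows that part~2 needs the finiteness of~$P$.

\section{Model-Theoretic Characterization}
\label{sec:model}

The second theorem, \cite[Theorem~4.3]{BDP}, describes the reducts of the models
of~$\overline P$. It alternates between possible default parts and the objective
parts of the minimal models that they allow.

\begin{definition}[Operators on Sets of Valuations]
Let $P$ be a super program.
\begin{enumerate}
\item For $\NN\subseteq\Def$, let $\Omega_P(\NN)$ be the set of objective parts of
  those minimal models of $P$ whose default part lies in~$\NN$.
\item A valuation $\defI\in\Def$ is \emph{given by} $\OO\subseteq\Obj$ if, for
  every conjunction $E$,
  \[
  \defI\models\Not E\iff\text{$E$ is false in every member of $\OO$}.
  \]
\item For $\OO\subseteq\Obj$, let $\Pi_P(\OO)$ be the set of all $\defI\in\Def$
  that are given by a non-empty subset of $\OO$ and are the default part of some
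  model of~$P$.
\item Let $\Theta_P=\Pi_P\circ\Omega_P$.
\end{enumerate}
\end{definition}

\begin{theorem}[Model-Theoretic Characterization]
\label{th:model}
Let $P$ be a finite super program.
\begin{enumerate}
\item $\Theta_P$ is monotone, and its iteration from $\Def$ reaches a fixed point
  $\NN^\diamond$ after finitely many steps.
\item $\NN^\diamond$ is the set of default parts of the full models
  of~$\overline P$.
\item A reduced interpretation $I=\objI\cup\defI$ is the reduct of a full model of
  $\overline P$ if and only if $I\models P$ and $\defI\in\NN^\diamond$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

The set $\At$ may be infinite here. If the program is infinite, parts 2 and~3 can
fail (Example~\ref{ex:fail}).

\section{Related Work}
\label{sec:related}

\subsection{The Proof by Brass, Dix and Przymusinski}

The closest work, and the only earlier proof known to us, is
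\cite[Appendices A--C]{BDP}. It consists of a theorem on Kripke structures and
nine lemmas. It also quotes the existence of the least static expansion and a
theorem from \cite{BDP99}.

Several of its elementary ingredients reappear here, with proofs. Our
Lemma~\ref{lem:based} combines their Lemma~C.1 with an observation from the proof
of their Lemma~C.6. The modal derivation at the start of our proof of
Lemma~\ref{lem:completion} is their Lemma~B.4. Our Appendix~\ref{app:model} is a
shortened form of their Lemma~C.5, from which we take the choice of the
set~$\OO'$. We choose one conjunction for each excluded valuation, which makes
their reduction to regular interpretations unnecessary. The program in
Example~\ref{ex:fail} is the candidate counterexample of their Remark~B.6.

The difference lies in the comparison between the full language and the fragment.
They compare the two fixed points by means of a Kripke structure. The defining
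iteration of $\Psi_P$ is not suited to a comparison stage by stage, because for
finite $P$ it ends after one step \cite{BDP99}, whereas $(P^n)$ in general does
not. We replace it by a slower iteration with the same limit, whose stages do
match. The Kripke structure, its truth lemma, the theorem linking it to static
expansions and the separate converse inductions are then all replaced by
Lemmas~\ref{lem:completion} and~\ref{lem:extend} and one induction.

\subsection{Modal Rules and Horn Clauses}

The general techniques are well known. If $\Not F$ is read as $\Box\lnot F$, our
clause scheme is the usual sequent rule of the modal logic~D (see, e.g.,
\cite{Val}), with minimal entailment in the premise. Treating one modal layer at a
time, with a set of rules closed under cut, is a standard method of coalgebraic
modal logic \cite{Pat,PS}. Comparing least fixed points through a map that
commutes with the two operators is familiar from abstract interpretation
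\cite{CC}. Lemma~\ref{lem:finite} is a form of the classical correspondence
between Horn theories and families of models closed under intersection
\cite{Horn,DP}. No result of these papers is assumed in the proofs.

\section{Conclusion}
\label{sec:concl}

The static completion and its syntactic characterization come from the same Horn
clause construction, applied to a larger and a smaller class of formulae. The two
constructions agree on $\LS$ at every ordinal stage, for every super program. For
a finite program, the minimal models have only finitely many objective parts. This
one fact gives both finite termination and the model-theoretic characterization.

\appendix

\section{Horn Clauses for Static Expansions}
\label{app:horn}

Fix a super program $P$, not necessarily finite. For a set $X$ of
interpretations, $X\models F$ means that every member of $X$ satisfies~$F$. An
empty disjunction is $\false$.

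\begin{definition}[Horn Clauses of a Set of Interpretations]
For a set $X$ of full interpretations, let $H(X)$ be the set of all clauses
\begin{equation}
\label{eq:horn}
\Not F_1\land\dots\land\Not F_m\to\Not F_0
\qquad\text{such that}\qquad
X\models F_0\to F_1\lor\dots\lor F_m ,
\end{equation}
where $m\ge0$ and $F_0,\dots,F_m\in\LN$. Let $H^*(X)$ consist of those clauses in
which all $F_i$ are conjunctions. Since $H^*(X)$ depends only on the objective
parts of the members of $X$, we also use this notation for sets of reduced
interpretations and for subsets of~$\Obj$.
\end{definition}

Let $\Min(S)$ be the set of full minimal models \emph{of $P$} that satisfy
$S\subseteq\LN$. Let $\Min^*(Q)$ be the set of reduced minimal models of $P$ that
satisfy $Q\subseteq\LS$. Define
\[
\Phi(S)=\Cn\bigl(P\cup H(\Min(S))\bigr),
\qquad
\Phi^*(Q)=\Cn^*\bigl(P\cup H^*(\Min^*(Q))\bigr).
\]
Both operators are monotone, since a larger theory leaves fewer models and fewer
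models give more clauses. Their values contain~$P$. Hence their iterations from
$P$, with unions at limit ordinals, are increasing and eventually constant. We
write $S^\alpha$ for the iterates of~$\Phi$ and $S^\infty$ for their final value.

Call a theory \emph{$P$-based} if it is propositionally equivalent to $P\cup D$,
where $D$ is a set of propositional combinations of default atoms.

\begin{lemma}
\label{lem:based}
All iterates of $\Phi$ and $\Phi^*$ and all static expansions of $P$ are
$P$-based. In either language, the minimal models of a $P$-based theory $S$ are
exactly the minimal models of $P$ that satisfy~$S$.
\end{lemma}

\begin{proof}
The iterates are $P$-based by construction. A static expansion is the
propositional closure of $P$ together with some default atoms, axioms (CA) and
(DA), and conclusions of (IR); all of these are combinations of default atoms.
For the second claim, let $S$ be equivalent to $P\cup D$ as above, let
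$I\models S$, and let $J$ be smaller than~$I$. Then $J\models D$, so $J\models S$
if and only if $J\models P$.
\end{proof}

The condition in \eqref{eq:horn} is the contrapositive of the implication used in
Theorem~\ref{th:fix}. By the lemma, therefore, \emph{the theories $P^\alpha$ are
the iterates of~$\Phi^*$.}

\begin{lemma}
\label{lem:completion}
$S^\infty$ is the least static expansion of~$P$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:sound}
\Phi(S)\subseteq\Psi_P(S)\quad\text{for every $P$-based $S$.}
\end{equation}
Take a clause \eqref{eq:horn} with $X=\Min(S)$, and put $G=F_1\lor\dots\lor F_m$.
By Lemma~\ref{lem:based}, $S\models_{\min}\lnot(F_0\land\lnot G)$, so $\Psi_P(S)$
contains $\Not(F_0\land\lnot G)$. Applying (IR) and (DA) to the tautology
$G\lor(F_0\land\lnot G)\leftrightarrow G\lor F_0$ gives
\[
\Not G\land\Not(F_0\land\lnot G)\ \leftrightarrow\ \Not G\land\Not F_0 .
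\]
Thus $\Psi_P(S)$ contains $\Not G\to\Not F_0$. By (DA), or by (CA) if $m=0$, it
contains the given clause. This proves~\eqref{eq:sound}.

Now let $S=S^\infty$. Then $S=\Phi(S)\subseteq\Psi_P(S)$. For the reverse
inclusion, note that $S$ contains $P$ and $H(\Min(S))$ and is closed under~$\Cn$.
Everything else in the definition of $\Psi_P(S)$ is a special case
of~\eqref{eq:horn}:
\begin{enumerate}
\item The case $m=0$ gives $\Not F$ whenever $S\models_{\min}\lnot F$, by
  Lemma~\ref{lem:based}. In particular it gives $\Not\false$. The other half of
  (CA) is a tautology by our convention.
\item The tautologies $F\to F\lor G$, \ $G\to F\lor G$ and $(F\lor G)\to F\lor G$
  give the three clauses $\Not(F\lor G)\to\Not F$, \ $\Not(F\lor G)\to\Not G$ and
  $\Not F\land\Not G\to\Not(F\lor G)$, which make up (DA).
\item If $F\leftrightarrow G$ belongs to $S$, then it holds in $\Min(S)$, and the
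  case $m=1$ gives both directions of $\Not F\leftrightarrow\Not G$. So $S$ is
  closed under (IR).
\end{enumerate}
Hence $S^\infty$ is a static expansion.

Finally, any static expansion $T$ contains $P$ and is $P$-based, so
$\Phi(T)\subseteq\Psi_P(T)=T$ by~\eqref{eq:sound}. Since $\Phi$ is monotone, all
its iterates are contained in~$T$.
\end{proof}

\section{Proof of the Fixed Point Characterization}
\label{app:fix}

The following lemma is the link between the two languages.

\begin{lemma}
\label{lem:extend}
For every set $X$ of full interpretations, the reduced models of $H^*(X)$ are
exactly the reducts of the full models of~$H(X)$.
\end{lemma}

\begin{proof}
Since $H^*(X)\subseteq H(X)$, every such reduct satisfies $H^*(X)$. Conversely,
let $I\models H^*(X)$. Call $F\in\LN$ \emph{covered} if
\[
X\models F\to E_1\lor\dots\lor E_k
\]
for some conjunctions $E_1,\dots,E_k$ ($k\ge0$) with $I\models\Not E_i$ for
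all~$i$. Let $\fullI$ agree with $I$ on $\At$ and make $\Not F$ true exactly when
$F$ is covered.

If $I\models\Not E$, then $E$ is covered by itself. If $E$ is covered by
$E_1,\dots,E_k$, then $\Not E_1\land\dots\land\Not E_k\to\Not E$ belongs to
$H^*(X)$, so $I\models\Not E$. Thus $\fullI$ extends~$I$; in particular, it makes
$\Not\true$ false.

If $F_1,\dots,F_m$ are covered and $X\models F_0\to F_1\lor\dots\lor F_m$, then
the conjunctions that cover $F_1,\dots,F_m$ together cover~$F_0$. Thus
$\fullI\models H(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fix}, part 1]
We show that the following statements hold for every ordinal~$\alpha$:
\begin{itemize}
\item[(a)] $P^\alpha$ and $S^\alpha$ have the same propositional consequences
  in~$\LS$.
\item[(b)] The reduced models of $P^\alpha$ are exactly the reducts of the full
  models of~$S^\alpha$.
\end{itemize}
The two are equivalent. Clearly (b) implies (a), and (a) implies that reducts of
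models of $S^\alpha$ satisfy $P^\alpha$. If $I$ is not such a reduct, then by
compactness $S^\alpha$ is inconsistent with finitely many literals of $\LS$ that
are true in~$I$. Under (a) the same holds for $P^\alpha$, so
$I\not\models P^\alpha$.

We use induction on~$\alpha$. Statement (a) is trivial for $\alpha=0$, and by
compactness it passes to unions of chains. For the successor step, assume (b)
for~$\alpha$ and put $X=\Min(S^\alpha)$. Since $P\subseteq\LS$, a full
interpretation is a minimal model of $P$ if and only if its reduct is. So
$\Min^*(P^\alpha)$ consists of the reducts of the members of $X$, and
\[
S^{\alpha+1}=\Cn\bigl(P\cup H(X)\bigr),
\qquad
P^{\alpha+1}=\Cn^*\bigl(P\cup H^*(X)\bigr).
\]
Lemma~\ref{lem:extend} now gives (b) for $\alpha+1$.

Choose $\alpha$ so large that both increasing sequences have become constant. Then
$S^\alpha=\overline P$ by Lemma~\ref{lem:completion}. As $P^\alpha$ and $S^\alpha$
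are closed under $\Cn^*$ and $\Cn$, respectively, (a) says that
$P^\alpha=\overline P|\LS$.
\end{proof}

\section{Proof of the Model-Theoretic Characterization}
\label{app:model}

It remains to identify the models of $H^*(\OO)$ for finite~$\OO$.

\begin{lemma}
\label{lem:finite}
Let $\OO\subseteq\Obj$ and $\defI\in\Def$. If $\defI$ is given by a non-empty
subset of $\OO$, then $\defI\models H^*(\OO)$. If $\OO$ is finite, the converse
also holds.
\end{lemma}

\begin{proof}
If $\OO\models E_0\to E_1\lor\dots\lor E_m$ and $E_1,\dots,E_m$ are false
throughout a subset of $\OO$, then so is~$E_0$. This proves the first claim.

Now let $\OO$ be finite and $\defI\models H^*(\OO)$. Let $\OO'$ consist of the
members of $\OO$ that falsify every $E$ with $\defI\models\Not E$. For each
$J\in\OO\setminus\OO'$, choose $E_J$ with $\defI\models\Not E_J$ and
$J\models E_J$. If $E$ is false throughout $\OO'$, then
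$\OO\models E\to\bigvee_J E_J$. So $\bigwedge_J\Not E_J\to\Not E$ belongs to
$H^*(\OO)$, and $\defI\models\Not E$. Hence $\defI$ is given by~$\OO'$. This set
is non-empty because $\defI\not\models\Not\true$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:model} and of Theorem~\ref{th:fix}, part 2]
Let $P$ be finite. By their definitions, $\Omega_P$ and $\Pi_P$ preserve
inclusions, and hence so does $\Theta_P$. Put
\[
\NN_0=\Def,\qquad \OO_n=\Omega_P(\NN_n),\qquad \NN_{n+1}=\Pi_P(\OO_n).
\]
Both sequences decrease. The sets $\OO_n$ are finite, because an objective atom
that does not occur in $P$ is false in every minimal model of~$P$.

We claim that for every $n$ and every reduced interpretation $I$,
\begin{equation}
\label{eq:stage}
I\models P^n\iff I\models P\text{ and }\defI\in\NN_n .
\end{equation}
This is trivial for $n=0$. If it holds for $n$, then $\OO_n$ is the set of
objective parts of the members of $\Min^*(P^n)$, so
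\begin{equation}
\label{eq:next}
P^{n+1}=\Cn^*\bigl(P\cup H^*(\OO_n)\bigr).
\end{equation}
By Lemma~\ref{lem:finite}, a model $I$ of $P$ satisfies $H^*(\OO_n)$ if and only
if $\defI\in\Pi_P(\OO_n)$. This proves \eqref{eq:stage} for $n+1$.

Since the finite sets $\OO_n$ decrease, $\OO_n=\OO_{n+1}$ for some~$n$. Put
$n_0=n+1$. Then $\NN_{n_0}=\NN_{n_0+1}$ is the fixed point $\NN^\diamond$, which
proves part~1 of Theorem~\ref{th:model}. Also $P^{n_0}=P^{n_0+1}$
by~\eqref{eq:next}. So $P^{n_0}$ is the final value of $(P^\alpha)$, which proves
part~2 of Theorem~\ref{th:fix}.

By (b) in Appendix~\ref{app:fix}, applied to a large $\alpha$, the models of
$P^{n_0}$ are the reducts of the full models of~$\overline P$. Hence
\eqref{eq:stage} for $n_0$ is part~3 of Theorem~\ref{th:model}. Part~2 follows,
because by the definition of $\Pi_P$ every member of $\NN^\diamond$ is the default
part of a model of~$P$.
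\end{proof}

\section{Two Infinite Programs}
\label{app:inf}

The proofs above do not depend on these examples. They show that the remaining
finiteness assumptions cannot be dropped. In each of them, $\At$ is the set of
atoms of the program.

\begin{example}[No Finite Termination]
\label{ex:long}
Let $P=\{p_{i+1}\gets\Not p_i: i\in\mathbb N\}$. Its minimal models are the
interpretations in which $p_0$ is false and each $p_{i+1}$ has the value of
$\Not p_i$. Let $\OO_n$ be the set of objective parts of the members of
$\Min^*(P^n)$. We claim that $\OO_n$ consists of all valuations in which, for
$i\le n$, the atom $p_i$ is true exactly when $i$ is odd.

This is clear for $n=0$. If it holds for $n$, then $H^*(\OO_n)$ contains
$\Not p_i$ for even $i\le n$ and $\Not p_i\to\Not\true$ for odd $i\le n$. Its
models include the valuations given by the singletons $\{J\}$ with $J\in\OO_n$,
and these realize every assignment to the atoms $\Not p_i$ with $i>n$. The claim
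for $n+1$ follows. So the sets $\OO_n$ are pairwise different, and hence so are
the theories~$P^n$.
\end{example}

\begin{example}[Failure of the Model-Theoretic Characterization]
\label{ex:fail}
Let $P=\{q_i\lor r_i,\ r_i\lor p: i\in\mathbb N\}$, the program proposed in
\cite[Remark~B.6]{BDP}. For $A\subseteq\mathbb N$, let $J_A$ make $q_i$ true
exactly for $i\in A$, make $r_i$ true exactly for $i\notin A$, and make $p$ true
exactly if $A\ne\emptyset$. Whatever the default part, the objective parts of the
minimal models of $P$ form the set $\OO=\{J_A:A\subseteq\mathbb N\}$.

Since $\Pi_P(\OO)$ is non-empty, the iteration of $\Theta_P$ stops at
$\NN^\diamond=\Pi_P(\OO)$. Since $H^*(\OO)$ is satisfiable by
Lemma~\ref{lem:finite}, we also have $P^1=P^2$. Theorem~\ref{th:fix} then gives
$\overline P|\LS=\Cn^*(P\cup H^*(\OO))$. Consider
\[
\Gamma=\{\Not q_i:i\in\mathbb N\}\cup\{\lnot\Not p\}.
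\]
Each finite subset of $\Gamma$ holds in the valuation given by $\{J_{\{j\}}\}$ for
large $j$. It is therefore consistent with $\overline P|\LS$, and hence
with~$\overline P$. By compactness, some full model of $\overline P$
satisfies~$\Gamma$.

No member of $\NN^\diamond$ satisfies~$\Gamma$, however. The only non-empty subset
of $\OO$ in which all $q_i$ are false is $\{J_\emptyset\}$, and the valuation
given by it makes $\Not p$ true. So parts 2 and~3 of Theorem~\ref{th:model} fail
for this program.
\end{example}

\end{document}
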